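\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Estimating a Locally Additive Density from Distances:\\
Two Norms Give a Dimension-Free Exponent, One Norm Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum local distance estimator of Garg, Tenorio and Willcox splits a sample into subsets and uses each observation only through its distance to the point of estimation. In $\R^d$, different subsets can be given different norms. We study how much this can help when each of $N$ observations supplies one distance and the norms may depend on $N$. Suppose that, on a fixed cube around the point, the density is a sum of $\beta$-H\"older functions of the $d$ coordinates; nothing is assumed elsewhere. With one norm, the minimax mean squared error is of order $N^{-2\beta/(2\beta+d)}$. Two explicit norms achieve $N^{-2\beta/(2\beta+4)}$ in every dimension, and this order is optimal for $K$ norms whenever $2\le K<d/4$. We find the minimax exponent for all but at most three values of $K$. If the density is instead locally a $\beta$-H\"older function of one unknown linear combination of the coordinates, the order remains $N^{-2\beta/(2\beta+d)}$ for any number of norms, even if each is chosen using the earlier distances.
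\end{abstract}

\section{Introduction}

Many estimators of a density $f$ at a point $x_*$ begin by replacing each observation with its distance to $x_*$. Nearest-neighbor estimators \cite{MR,BCCDR,ZL} and radial kernel estimators are of this kind. So is the minimum local distance (MLD) estimator of Garg, Tenorio and Willcox \cite{GTW}, which splits $N$ observations into $m$ subsets of size $s$ and averages the smallest distance in each. On the line, its mean squared error (MSE) comes arbitrarily close to the order $N^{-4/5}$ for twice differentiable densities. The last section of \cite{GTW} sketches a bivariate version based on the maximum norm. Its bias is of order $1/s$ instead of $1/s^2$, which points to the rate $N^{-2/3}$, and higher dimensions are left for future work.

If $f$ is only known to have smoothness $\beta$, the rate $N^{-2\beta/(2\beta+d)}$ cannot be beaten by any method \cite{Stone80}. An improvement must therefore use additional structure. When the coordinates of the data are available, such structure is known to be very effective. Additive regression functions can be estimated at the one-dimensional rate \cite{Stone85,LN}, and for functions of one unknown linear combination the pointwise rate is slower only by a logarithmic factor \cite{LS}. We ask how much of this gain survives the reduction to distances.

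The choice of a metric for nearest-neighbor estimation goes back at least to \cite{FH}; see also \cite{TS}. Nearest-neighbor rules on split samples attain the usual H\"older rates in regression and classification \cite{RK}. The contrast between kernel methods and projection methods is studied in \cite{DJ}, and Gaussian process regression is shown in \cite{GRS} to be polynomially suboptimal for generalized additive functions. These results concern particular families of estimators. Closer in spirit is the work of Cattaneo, Titiunik and Yu on boundary discontinuity designs, where reducing a bivariate score to a distance creates bias near corners of the boundary (see \cite{CTY} and the companion papers cited there). We do not know of earlier minimax rates for structured densities in which the infimum is taken over both the norms and the estimator.

Our starting point is that the subsets of \cite{GTW} are processed separately, so nothing requires them to share a norm. Let every observation supply one distance, measured in one of $K$ norms that may depend on $N$. For densities that are additive and $\beta$-H\"older on a cube around $x_*$, and arbitrary elsewhere, we show that the minimax MSE is of order $N^{-2\beta/(2\beta+D)}$ with
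\[
D=d\ \ \text{if }K=1,\qquad D=4\ \ \text{if }2\le K<d/4,\qquad D=1\ \ \text{if }K>d.
\]
Thus no refinement of the MLD estimator that keeps a single norm gains anything in rate from additivity. A second norm, which differs from the first by a factor tending to one, makes the exponent independent of the dimension. The number four comes from convexity. One can cut a sliver of width $\delta$ and volume of order $\delta^2$ from a unit ball along each coordinate hyperplane, and measuring these slivers with two independent samples costs a variance of order $1/(N\delta^4)$. The lower bound shows that fewer than $d/4$ norms can do no better. The construction needs the axes: for an unknown direction, no number of norms helps.

Section~\ref{sec:theory} sets up the problem and states the minimax rates. The two-norm estimator is described in Section~\ref{sec:algo} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:conc} discusses limitations and open cases. All proofs are in Appendix~\ref{sec:proofs}.

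\section{Theoretical framework}\label{sec:theory}

Let $X_1,\ldots,X_N$ be iid with density $f$ on $\R^d$, $d\ge2$. We take $x_*=0$ and write $I=[-1,1]^d$. Fix $\beta>0$, and let $\ell$ be the largest integer smaller than $\beta$. For a function $\varphi$ on an interval, $\|\varphi\|_\beta$ is the sum of $\sup|\varphi^{(k)}|$ over $0\le k\le\ell$ and of the H\"older constant of $\varphi^{(\ell)}$ with exponent $\beta-\ell$. We consider three classes of densities, none of which is restricted outside $I$:
\begin{itemize}
\item $\cA$: on $I$, $f(y)=\varphi_1(y_1)+\cdots+\varphi_d(y_d)$, with $\|\varphi_j\|_\beta\le1$ on $[-1,1]$.
\item $\cA_1$: the members of $\cA$ for which all but one of the $\varphi_j$ vanish.
\item $\cU$: on $I$, $f(y)=\varphi(v\cdot y)$ for some unit vector $v$, with $\|\varphi\|_\beta\le1$ on $[-\sqrt d,\sqrt d]$.
\end{itemize}

A \emph{design} assigns a norm $\rho_i$ to the $i$th observation, and only $Y_i=\rho_i(X_i)$ is recorded. The choice of $\rho_i$ may depend measurably on $Y_1,\ldots,Y_{i-1}$ and on independent randomization. In a \emph{$K$-norm design}, every $\rho_i$ comes from a list of $K$ norms that is fixed in advance and may depend on $N$. Define
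\[
R_K(\cF)=\inf\ \sup_{f\in\cF}\ \Ex\big[(\widehat f-f(0))^2\big],
\]
where the infimum is over $K$-norm designs and over estimators based on $Y_1,\ldots,Y_N$ and the randomization. We write $R_\infty$ when all designs are allowed. An MLD estimator with arbitrary subset sizes and one norm per subset fits this description, whatever it does with the subset minima.

Constants $c,C>0$ depend only on $d$, $\beta$ and $K$ unless stated otherwise. In particular, they never depend on the norms. The notation $\asymp$ means equality up to such constants, and $|B|$ is the volume of a set $B$.

\subsection{The information in one distance}

For a density $f_v$, let $P_v^\rho$ be the law of $\rho(X)$ when $X\sim f_v$. Our lower bounds use the following form of the two-point method. Averaging the divergence over the alternatives is a familiar device in adaptive sensing; see, e.g., \cite{ACD}.

\begin{lemma}\label{lemma:test}
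Let $f_0\in\cF$, and let $f_v\in\cF$ be indexed by a random $v$, with $|f_v(0)-f_0(0)|\ge\Delta$. Suppose that $\Ex_v\KL(P_0^\rho,P_v^\rho)\le1/N$ for every norm $\rho$ that a design can use. Then every estimator based on that design has maximal MSE at least $c\Delta^2$ on $\cF$.
\end{lemma}

We therefore look for perturbations of a density that change its value at the origin but hardly change its averages over spheres. The first result gives a perturbation tailored to one norm. There, $U$ will be the absolute value of a coordinate of a random point on the unit sphere. No smoothness of its distribution is required.

\begin{prop}\label{prop:cancel}
Let $U$ be a random variable in $[0,1]$ with $\Ex U^\beta\ge\eta>0$. There is an even function $\varphi$ with $\varphi(0)=1$ such that, for $0<\delta\le1$ and $t>0$,
\[
\|\delta^\beta\varphi(\cdot/\delta)\|_\beta\le C\ \text{ on }[-1,1],
\qquad
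|\Ex\,\varphi(tU)|\le C\min\{1,t^{-d}\}.
\]
Here $C$ depends only on $d$, $\beta$ and $\eta$.
\end{prop}

With several norms, the same perturbation must work for all of them. We then use the reference density
\begin{equation}\label{eq:base}
f_0(y)=\frac{\min\{1,\|y\|_\infty^{-d-1}\}}{2^d(d+1)}
=\int_1^\infty\frac{\one_{tI}(y)}{(2t)^d}\,\frac{\mathrm{d}t}{t^2},
\end{equation}
which is constant on $I$. For bounded $h$ and $X\sim f_0$, set
\[
\cI_\rho(h)=\Ex\big[\,\Ex[\,h(X)\mid\rho(X)\,]^2\,\big].
\]
If $f_1=f_0(1+h)$ is a density and $|h|\le1/2$, then bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\begin{equation}\label{eq:kl}
\KL(P_0^\rho,P_1^\rho)\le2\,\cI_\rho(h).
\end{equation}
The next result shows that a norm can be very informative about only a few coordinates.

\begin{prop}\label{prop:convex}
Let $\psi$ be smooth, supported in $[-1,1]$ and of integral zero, and let $q\in\{1,\ldots,d\}$. For every norm $\rho$ there is a set $J$ of at most $q-1$ coordinates such that, for $j\notin J$ and $0<\delta\le1/2$,
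\[
\cI_\rho\big(\psi(y_j/\delta)\big)\le C
\begin{cases}
\delta^q,&q\le3,\\
\delta^4\log(1/\delta),&q=4,\\
\delta^4,&q\ge5.
\end{cases}
\]
Here $C$ depends only on $d$ and $\psi$.
\end{prop}

For a typical direction, the exponent is $d$.

\begin{prop}\label{prop:average}
There is a smooth function $\psi$, bounded together with each of its derivatives and with $\psi(0)=1$, that has the following properties:
\begin{itemize}
\item[(i)] $\int f_0(y)\psi(v\cdot y/\delta)\dd y\to0$ as $\delta\to0$, uniformly over unit vectors $v$.
\item[(ii)] If $v$ is uniform on the Euclidean unit sphere, then for every norm $\rho$ and every $\delta>0$,
\[
\Ex_v\,\cI_\rho\big(\psi(v\cdot y/\delta)\big)\le C\delta^d.
\]
\end{itemize}
\end{prop}

\subsection{Minimax rates}

Write $r_N(D)=N^{-2\beta/(2\beta+D)}$ for the usual rate in dimension $D$.

\begin{thm}\label{thm:main}
Let $\cF$ be $\cA$ or $\cA_1$. For all sufficiently large $N$:
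\begin{itemize}
\item[(i)] $R_1(\cF)\asymp r_N(d)$.
\item[(ii)] If $K\ge2$, then $R_K(\cF)\le C\,r_N\big(\min\{4,\lceil d/(K-1)\rceil\}\big)$.
\item[(iii)] If $K\ge2$ and $q=\lceil d/K\rceil$, then
\[
R_K(\cF)\ge c
\begin{cases}
r_N(\min\{4,q\}),&q\ne4,\\
(N\log N)^{-2\beta/(2\beta+4)},&q=4.
\end{cases}
\]
\end{itemize}
In particular, $R_K(\cF)\asymp r_N(4)$ if $2\le K<d/4$, and $R_K(\cF)\asymp r_N(1)$ if $K>d$.
\end{thm}

The powers of $N$ in (ii) and (iii) agree unless $K$ is $\lceil d/3\rceil$, $\lceil d/2\rceil$ or $d$. Since the lower bounds hold on $\cA_1$, they hold on every larger class. For example, they apply to densities that factor into $\beta$-H\"older functions of the coordinates on $I$, or that have mixed smoothness $\beta$ there.

\begin{thm}\label{thm:ridge}
For all sufficiently large $N$, $R_\infty(\cU)\asymp R_1(\cU)\asymp r_N(d)$.
\end{thm}

On $\cU$, therefore, neither drawing a random norm for each subset nor learning the norm from earlier distances improves on the rate available with the maximum norm.

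\section{A two-norm density estimator}\label{sec:algo}

The first norm is $\|y\|_1$. For $0<\delta\le1/(2d)$, the second is the norm $\rho_\delta$ with unit ball
\[
B_\delta=\Big\{y:\ \sum_{j=1}^d\max\{|y_j|,\delta\}\le1\Big\}.
\]
This is the $\ell^1$ ball with its ridges along the coordinate hyperplanes cut off. If $y_1^*\ge\cdots\ge y_d^*$ are the ordered absolute values of the coordinates, then
\[
\rho_\delta(y)=\max_{1\le k\le d}\frac{y_1^*+\cdots+y_k^*}{1-(d-k)\delta},
\qquad
\|y\|_1\le\rho_\delta(y)\le\frac{\|y\|_1}{1-d\delta}.
\]
Fix a smooth function $\omega$ with compact support in $(1/2,1)$ such that
\begin{equation}\label{eq:moments}
\int\omega(r)r^d\dd r=1,\qquad\int\omega(r)r^{d+k}\dd r=0\quad(1\le k\le\ell).
\end{equation}
Put $a=1-(d-1)\delta$ and, with the convention $t_+^0=\one_{t\ge0}$, define for $u\ge0$
\[
V(u)=2^{d-1}\sum_{k=0}^{d-1}\binom{d-1}{k}\delta^{d-1-k}\frac{(a-u)_+^k}{k!},
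\qquad
T(u)=\int\omega(r)r^{d-1}V(u/r)\dd r.
\]
The function $T$ turns out to be smooth. Set
\[
\chi_0=(-1/2)^{d-1}T^{(d-1)},\qquad
\chi(t)=\int_t^\infty\omega(r)\dd r,\qquad
\lambda=2\int_0^\delta\big(V(u)-V(\delta)\big)\dd u.
\]
The estimate is a scaled difference of two averages of transformed distances.

\begin{algorithm}[!h]
\caption{Two-norm estimate of $f(0)$ with tuning parameter $\delta$.}\label{alg:two}
\begin{algorithmic}[1]
\State Split the sample into subsets of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$
\State $A_0\leftarrow$ average of $\chi_0(\|X_i\|_1)$ over the first subset
\State $A_1\leftarrow$ average of $\chi(\rho_\delta(X_i))$ over the second subset
\State \Return $\widehat f=(A_0-A_1)/\lambda$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:two}
For $f\in\cA$, $N\ge2$ and $0<\delta\le1/(2d)$, Algorithm~\ref{alg:two} satisfies
\[
|\Ex\widehat f-f(0)|\le C\delta^\beta,\qquad
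\operatorname{Var}\widehat f\le\frac{C}{N\delta^4}.
\]
For large $N$, the choice $\delta=N^{-1/(2\beta+4)}$ gives an MSE of at most $C\,r_N(4)$.
\end{prop}

Computing the distances takes $O(Nd\log d)$ operations. As with the MLD estimator, the subsets can be divided further and processed in parallel, with each processor returning one number.

\section{Examples}\label{sec:ex}

\begin{example}
The geometry is easiest to see for $d=2$, although the construction improves on one norm only for $d\ge5$. Here $B_\delta$ is the square $|y_1|+|y_2|\le1$ with its four tips removed. Each tip has area $\delta^2$, and $\lambda=2\delta^2$. The top and bottom tips lie in the strip $|y_1|\le\delta$, so their probability carries information about $\varphi_1(0)$. It also involves $\varphi_2$ far from the origin. The function $\chi_0$ is chosen to cancel this second contribution exactly.
\end{example}

\begin{example}
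Take $\beta=2$, the smoothness used in \cite{GTW}, and $d=100$. Theorem~\ref{thm:main} gives the following orders for $R_K(\cA)$:
\[
\begin{array}{c|ccccc}
K&1&2\text{--}24&35\text{--}49&51\text{--}99&\ge101\\\hline
\rule{0pt}{2.6ex}R_K(\cA)&N^{-1/26}&N^{-1/2}&N^{-4/7}&N^{-2/3}&N^{-4/5}
\end{array}
\]
For $25\le K\le33$, the order lies between $(N\log N)^{-1/2}$ and $N^{-1/2}$. The exponent is left open only for $K=34$, $50$ and $100$.
\end{example}

\section{Discussion and generalizations}\label{sec:conc}

For locally additive densities, the rate that a multivariate MLD estimator can reach is limited by the number of norms it uses. The lower bounds grant the estimator all $N$ distances to $x_*$, so they cover any rule for choosing subset sizes or correcting the bias from those distances. They also persist under the assumption $f(x_*)>0$ of \cite{GTW}, because the densities in the proofs are bounded below on $I$ by a constant depending only on $d$. They do not cover methods that record several distances per observation or that look at the coordinates.

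Algorithm~\ref{alg:two} averages over all observations, which corresponds to subsets of size one in the MLD scheme. Its second norm depends on $N$, and the constants in our bounds grow quickly with $d$. It establishes what is attainable asymptotically; we have not studied its performance in finite samples.

The three exceptional values of $K$ and the logarithm at $\lceil d/K\rceil=4$ remain open. In addition, the proof of Theorem~\ref{thm:main}(i) uses densities that may be irregular or unbounded outside $I$. We do not know whether its lower bound holds, uniformly over norms, for densities supported in $I$.

\appendix
\section{Proofs}\label{sec:proofs}

We use polar coordinates for a norm $\rho$ with unit ball $B$. Let $Z$ be uniform on $B$, let $\Theta=Z/\rho(Z)$, and define
\[
SF(r)=d\,|B|\,r^d\,\Ex F(r\Theta),\qquad r>0.
\]
The image of the measure $F(y)\dd y$ under $\rho$ is $SF(r)\dd r/r$. For locally Lipschitz $F$, differentiating $\int_{rB}F=r^d\int_BF(ry)\dd y$ gives
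\begin{equation}\label{eq:euler}
SF(r)=r\frac{\mathrm{d}}{\mathrm{d}r}\int_{rB}F=\int_{rB}\big(d\cdot F+y\cdot\nabla F\big)\dd y.
\end{equation}
For the density \eqref{eq:base}, write $p=Sf_0$. Then
\begin{equation}\label{eq:cond}
\Ex[\,h(X)\mid\rho(X)=r\,]=\frac{S(f_0h)(r)}{p(r)},
\qquad
\cI_\rho(h)=\int_0^\infty\frac{S(f_0h)(r)^2}{p(r)}\,\frac{\mathrm{d}r}{r}.
\end{equation}
Multiplying $\rho$ by a constant does not change the information in $\rho(X)$, so we normalize $B$ as convenient.

\medskip\noindent
\textbf{Proof of Lemma \ref{lemma:test}:}
Given the randomization and $Y_1,\ldots,Y_{i-1}$, the law of $Y_i$ under $f_v$ is $P_v^{\rho_i}$. By the chain rule, the divergence between the laws of all recorded data under $f_0$ and $f_v$ is
\[
\sum_{i=1}^N\Ex_{f_0}\KL(P_0^{\rho_i},P_v^{\rho_i}).
\]
The law of $\rho_i$ under $f_0$ does not involve $v$, so the average of this sum over $v$ is at most one. Hence the sum is at most one for some $v$. Two laws with divergence at most one cannot be tested with both error probabilities below $1/(4e)$ \cite[Theorem~2.2]{Tsybakov}. Under one of the two densities, the estimation error is therefore at least $\Delta/2$ with probability at least $1/(4e)$. $\square$

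\medskip\noindent
\textbf{Proof of Proposition \ref{prop:cancel}:}
We invert the map $\varphi\mapsto\Ex\varphi(tU)$ by the Mellin transform, as is done in multiplicative deconvolution \cite{BG}. The function $M(z)=\Ex U^z$ is analytic and bounded by one on $\Rea z>0$, and $M(\beta)\ge\eta$. The difficulty is that $M$ may have zeros.

The Green function of the half-plane $\Rea z>-b$ is
\[
\gamma_b(z,\zeta)=\frac12\log\left(1+\frac{4(\Rea z+b)(\Rea\zeta+b)}{|z-\zeta|^2}\right).
\]
Factoring out the Blaschke product of $M$ \cite[Chapter~II]{Garnett} gives
\[
-\log|M(z)|=\sum_\zeta\gamma_0(z,\zeta)+H(z),
\]
where $\zeta$ runs over the zeros of $M$ with multiplicity, and $H\ge0$ is harmonic on $\Rea z>0$. In particular,
\begin{equation}\label{eq:green}
\sum_\zeta\gamma_0(\beta,\zeta)+H(\beta)\le\log(1/\eta).
\end{equation}
We repeatedly use $\log(1+\tau x)\le\tau\log(1+x)$ for $\tau\ge1$ and $x\ge0$.

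Let $b=d+1$, and let $\mathcal Z$ consist of the zeros with $\Rea\zeta\ge\beta/2$. For these zeros, $\Rea\zeta+b\le C\Rea\zeta$ and $|\beta-\zeta|\le3|\zeta|$, so $\gamma_b(0,\zeta)\le C\gamma_0(\beta,\zeta)$. By \eqref{eq:green}, the Blaschke product $\Pi$ of the larger half-plane $\Rea z>-b$ with zeros $\mathcal Z$ converges. It satisfies
\[
-\log|\Pi(z)|=\sum_{\zeta\in\mathcal Z}\gamma_b(z,\zeta),\qquad|\Pi|\le1,\qquad|\Pi(0)|\ge c.
\]

Now let $z=\beta+iy$. For $\zeta\in\mathcal Z$ we have $\gamma_0(z,\zeta)\le\gamma_b(z,\zeta)$. Every other zero satisfies $|z-\zeta|\ge\beta/2$, hence $|\beta-\zeta|\le(1+2|y|/\beta)|z-\zeta|$ and
\[
\gamma_0(z,\zeta)\le(1+2|y|/\beta)^2\gamma_0(\beta,\zeta).
\]
Harnack's inequality for the half-plane gives $H(z)\le(1+|y|/\beta)^2H(\beta)$. Together with \eqref{eq:green}, these bounds yield
\begin{equation}\label{eq:ratio}
|\Pi(z)/M(z)|\le e^{C(1+y^2)}\qquad\text{on }\Rea z=\beta,
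\end{equation}
where the singularities of the quotient are removable.

Define
\[
\Phi(z)=-\frac{\Pi(z)\,e^{-z^4}}{\Pi(0)\,z},
\qquad
\varphi(u)=1+\Rea\frac1{2\pi i}\int_{\Rea z=\beta}|u|^z\,\frac{\Phi(z)}{M(z)}\dd z.
\]
On the strip $-d\le\Rea z\le\beta$ we have $|e^{-z^4}|\le Ce^{-y^4/2}$, where $y=\operatorname{Im}z$. By \eqref{eq:ratio}, the integral of $(1+|y|)^{\ell+1}|\Phi/M|$ along $\Rea z=\beta$ is at most $C$. Thus $\varphi$ is well defined and even, and $\varphi(0)=1$.

For $\Rea z=\beta$, the $\ell$th derivative of $|u|^z$ is $z(z-1)\cdots(z-\ell+1)(\operatorname{sign}u)^\ell|u|^{z-\ell}$. For $0\le u<u'$,
\[
|(u')^{z-\ell}-u^{z-\ell}|\le|z-\ell|\int_u^{u'}t^{\beta-\ell-1}\dd t\le\frac{|z-\ell|}{\beta-\ell}(u'-u)^{\beta-\ell}.
\]
It follows that $\|\,|u|^z\|_\beta\le C(1+|y|)^{\ell+1}$ on $[-1,1]$. Since $\delta^\beta|u/\delta|^z=\delta^{-iy}|u|^z$, the first bound of the proposition follows.

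Finally, by Fubini's theorem,
\[
\Ex\varphi(tU)=1+\Rea\frac1{2\pi i}\int_{\Rea z=\beta}t^z\Phi(z)\dd z,
\]
which is bounded for $t\le1$. For $t>1$, move the contour to $\Rea z=-d$. The only pole crossed is at zero. Its residue is $-1$ and cancels the constant term. The remaining integral is at most $Ct^{-d}$ in modulus. $\square$

\medskip\noindent
\textbf{Proof of Proposition \ref{prop:convex}:}
\emph{Step 1: sections.} Let $L$ be an origin-symmetric convex body, let $w=\max_L|y_j|$, and let $A(u)$ be the $(d-1)$-dimensional volume of $L\cap\{y_j=u\}$. The function $A$ is even, and $A^{1/(d-1)}$ is concave on $[-w,w]$ by Brunn's theorem \cite{Schneider}. Hence
\[
A(0)(1-|u|/w)_+^{d-1}\le A(u)\le A(0).
\]
Integrating this inequality and applying Bernoulli's inequality to it give, respectively,
\begin{equation}\label{eq:sections}
A(0)\le\frac{d\,|L|}{2w},\qquad|A(u)-A(0)|\le(d-1)A(0)\frac{|u|}{w}.
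\end{equation}
Since $\psi$ has integral zero,
\begin{equation}\label{eq:brunn}
\left|\int_L\psi(y_j/\delta)\dd y\right|
=\left|\int\psi(u/\delta)\big(A(u)-A(0)\big)\dd u\right|
\le C\,|L|\,\frac{\delta^2}{w^2}.
\end{equation}
The same bound holds for $\psi_1(u)=u\psi'(u)-\psi(u)$, which also has integral zero.

\emph{Step 2: the exceptional coordinates.} Normalize $B$ so that the largest centered Euclidean ball in it has radius one. By John's theorem \cite{Schneider}, there is a centered ellipsoid $E$ with $E\subset B\subset\sqrt d\,E$. Let its semi-axes be $\sigma_1\le\cdots\le\sigma_d$, along orthonormal vectors $n_1,\ldots,n_d$. Then $d^{-1/2}\le\sigma_1\le1$. The box
\[
Q_r=\{y:\ |y\cdot n_i|\le\min\{r\sigma_i,1\}\text{ for all }i\}
\]
satisfies $d^{-1/2}Q_r\subset rB\cap I\subset\sqrt d\,Q_r$.

Let $G(r)=\int_{rB}f_0$. For $t\ge1$ we have $t^{-d}|rB\cap tI|=|(r/t)B\cap I|\le|rB\cap I|$. Both expressions in \eqref{eq:base} together therefore give
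\begin{equation}\label{eq:G}
G(r)\asymp|rB\cap I|\asymp\prod_{i=1}^d\min\{r\sigma_i,1\}.
\end{equation}
Let $e_j$ be the coordinate vectors, and define
\[
J=\Big\{j:\ \sum_{i<q}(e_j\cdot n_i)^2>1-1/d\Big\}.
\]
These sums add up to $q-1$ as $j$ varies, and $q(1-1/d)\ge q-1$. Thus $J$ has at most $q-1$ elements. If $j\notin J$, then $|e_j\cdot n_i|\ge1/d$ for some $i\ge q$. Consequently,
\begin{equation}\label{eq:width}
\max_{rB\cap I}|y_j|\ge c\min\{r\sigma_q,1\}\ge c\,G(r)^{1/q}\qquad\text{for all }r>0.
\end{equation}

\emph{Step 3: the denominator in \eqref{eq:cond}.} By \eqref{eq:G}, there is a constant $\Lambda>1$ such that $G(\Lambda r)\ge2G(r)$ for $r\le1/\Lambda$. Indeed, the first factor of the product is multiplied by $\Lambda$, and the others do not decrease. The form of $f_0$ shows that $r^{-d}p(r)$ is nonincreasing and $rp(r)$ is nondecreasing. The first property gives, for $r\le1/\Lambda$,
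\[
G(r)\le G(\Lambda r)-G(r)=\int_r^{\Lambda r}p(t)\,\frac{\mathrm{d}t}{t}\le Cp(r).
\]
Using the second property and $G(1/\Lambda)\ge c$, we obtain
\begin{equation}\label{eq:p}
p(r)\ge c\,G(r)\quad(r\le1/\Lambda),\qquad p(r)\ge c/r\quad(r\ge1/\Lambda).
\end{equation}

\emph{Step 4: the numerator.} Fix $j\notin J$ and let $h(y)=\psi(y_j/\delta)$. Almost everywhere, $y\cdot\nabla f_0=-(d+1)f_0+2^{-d}\one_I$. By \eqref{eq:euler} and \eqref{eq:base},
\[
S(f_0h)(r)=\int_1^\infty\frac1{(2t)^d}\int_{rB\cap tI}\psi_1(y_j/\delta)\dd y\,\frac{\mathrm{d}t}{t^2}
+\frac1{2^d}\int_{rB\cap I}\psi(y_j/\delta)\dd y.
\]
Each set $rB\cap tI$ is symmetric and convex and contains $rB\cap I$. Hence \eqref{eq:brunn}--\eqref{eq:width} give
\[
|S(f_0h)(r)|\le C\delta^2G(r)^{1-2/q}.
\]
For $r\ge1/\Lambda$ there is a better bound. The widths in \eqref{eq:width} are then at least $c$. Moreover, when $1\le t\le r/\sqrt d$ we have $rB\cap tI=tI$, and the integrals over this set vanish. Thus $|S(f_0h)(r)|\le C\delta^2/r$ for $r\ge1/\Lambda$.

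Combining these bounds with \eqref{eq:p} and the boundedness of $h$, we find that for all $r$,
\[
\big|\Ex[\,h(X)\mid\rho(X)=r\,]\big|\le C\min\{1,\delta^2G(r)^{-2/q}\}.
\]
The variable $G(\rho(X))$ is uniform on $(0,1)$, so
\[
\cI_\rho(h)\le C\int_0^1\min\{1,\delta^4t^{-4/q}\}\dd t.
\]
Splitting the integral at $t=\delta^q$ gives the three cases. $\square$

\medskip\noindent
\textbf{Proof of Proposition \ref{prop:average}:}
The argument is in the spirit of the estimates for spherical averages of Fourier transforms of convex bodies in \cite{BHI}, but it needs only Plancherel's theorem. In this proof, hats denote Fourier transforms and $|y|$ is the Euclidean norm.

Choose a smooth $\alpha$ with compact support in $(1,2)$ and $\int\alpha(t)t^{d-1}\dd t=1$. Let
\[
\psi(u)=\int\alpha(t)\cos(tu)\,t^{d-1}\dd t.
\]
Then $\psi(0)=1$, every derivative of $\psi$ is bounded, and (i) follows from the Riemann--Lebesgue lemma applied to $f_0$.

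For (ii), normalize $B$ as in Step~2 above. Then $\rho(y)\le|y|$, so $\rho$ is $1$-Lipschitz. Also, $B$ lies in a slab $|y\cdot n|\le1$, where $n$ is a point at which the unit Euclidean ball touches $\partial B$. Define the even, compactly supported Lipschitz function
\begin{equation}\label{eq:Psi}
\Psi_r(y)=\alpha\big(\rho(y)/r\big)\,f_0\big(ry/\rho(y)\big).
\end{equation}
With $h_v(y)=\psi(v\cdot y/\delta)$, polar coordinates give
\[
S(f_0h_v)(r)=\int\Psi_r(y)\cos(v\cdot y/\delta)\dd y=\widehat\Psi_r(v/\delta).
\]
Apply the inequality $|g(1)|^2\le C\int_1^2(|g(t)|^2+|tg'(t)|^2)\dd t$ to $g(t)=\widehat\Psi_r(tv/\delta)$, and average over $v$. This gives
\begin{equation}\label{eq:trace}
\Ex_v|\widehat\Psi_r(v/\delta)|^2
\le C\delta^d\int_{1/\delta\le|\xi|\le2/\delta}\big(|\widehat\Psi_r|^2+|\xi\cdot\nabla\widehat\Psi_r|^2\big)\dd\xi.
\end{equation}
The function $-\xi\cdot\nabla\widehat\Psi_r$ is the Fourier transform of $d\cdot\Psi_r+y\cdot\nabla\Psi_r$. The second factor in \eqref{eq:Psi} is homogeneous of degree zero, so this function again has the form \eqref{eq:Psi}, with $\alpha(t)$ replaced by $d\cdot\alpha(t)+t\alpha'(t)$. Let $\Psi$ be either of the two functions.

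Since $f_0\le1$, polar coordinates give $\|\Psi\|_2^2\le Cp(r)$. To bound the gradient, put $z=ry/\rho(y)$, so that $|z|\ge\rho(z)=r$. On $r\le\rho(y)\le2r$, the local Lipschitz constant of $y\mapsto z$ is at most $1+|z|/r\le2|z|/r$. The local Lipschitz constant of $f_0$ at $z$ is at most $Cf_0(z)/|z|$. Hence $|\nabla\Psi|\le Cf_0(z)/r$ almost everywhere on this set, and $\|\nabla\Psi\|_2^2\le Cp(r)/r^2$. By Plancherel's theorem,
\[
\int_{|\xi|\ge1/\delta}|\widehat\Psi|^2\dd\xi\le Cp(r)\,\delta^2/r^2.
\]

On the other hand, $\Psi$ vanishes outside the slab $|y\cdot n|\le2r$. Use the Cauchy--Schwarz inequality in the direction $n$ and Plancherel's theorem in the orthogonal directions. This shows that the integral of $|\widehat\Psi|^2$ over any hyperplane orthogonal to $n$ is at most $Cr\|\Psi\|_2^2$. Therefore
\[
\int_{|\xi|\le2/\delta}|\widehat\Psi|^2\dd\xi\le Cp(r)\,r/\delta.
\]
Substituting the last two bounds into \eqref{eq:trace} and then into \eqref{eq:cond}, we conclude that
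\[
\Ex_v\,\cI_\rho(h_v)\le C\delta^d\int_0^\infty\min\Big\{\frac r\delta,\frac{\delta^2}{r^2}\Big\}\frac{\mathrm{d}r}{r}\le C\delta^d.\qquad\square
\]

\medskip\noindent
\textbf{Proof of Proposition \ref{prop:two}:}
The $j$th \emph{marginal} of a function on $\R^d$ is its integral over all coordinates other than $y_j$. We show that every marginal of
\[
W(y)=\lambda^{-1}\big[\chi_0(\|y\|_1)-\chi(\rho_\delta(y))\big]
\]
is a kernel of width $\delta$. By symmetry, it suffices to take $j=1$.

The section of $B_\delta$ at $y_1=u$ is
\[
\Big\{(y_2,\ldots,y_d):\ \sum_{j\ge2}(|y_j|-\delta)_+\le a-\max\{|u|,\delta\}\Big\}.
\]
Splitting it according to the number $k$ of coordinates with $|y_j|>\delta$ shows that its volume is
\[
V(\max\{|u|,\delta\})=V(|u|)-b(u),\qquad b(u)=\big(V(|u|)-V(\delta)\big)\one_{|u|\le\delta}.
\]
On $[0,\delta]$ we have $a-u\ge1/2$, and the term $k=d-1$ gives $-V'(u)\ge2/(d-2)!$. Thus $b\ge0$ and
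\begin{equation}\label{eq:lambda}
\lambda=\int b\ge2\delta^2/(d-2)!.
\end{equation}
Since $\chi(\rho_\delta(y))=\int\omega(r)\one_{rB_\delta}(y)\dd r$, the marginal of this function is
\[
T(|u|)-\lambda\kappa(u),\qquad\text{where }\kappa(u)=\frac1\lambda\int\omega(r)r^{d-1}b(u/r)\dd r.
\]

Put $\omega_k(r)=\omega(r)r^{d-1-k}$. The function $T$ is a linear combination, with bounded coefficients, of the functions
\[
\int\omega_k(r)(ar-u)_+^k\dd r=\frac1a\int_0^\infty\omega_k\Big(\frac{u+t}{a}\Big)t^k\dd t.
\]
As $1/2\le a\le1$, it follows that $T$ is smooth on $[0,\infty)$ and vanishes for $u\ge1$, and that $|\chi_0|\le C$ uniformly in $\delta$. Repeated integration by parts shows that the marginal of $\chi_0(\|y\|_1)$ is
\[
\frac{2^{d-1}}{(d-2)!}\int_0^\infty\chi_0(|u|+t)\,t^{d-2}\dd t=T(|u|).
\]
Every marginal of $W$ is therefore $\kappa$. This function is supported in $[-\delta,\delta]$, and $\int|\kappa|\le\int|\omega|$. By \eqref{eq:moments},
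\[
\int u^k\kappa(u)\dd u=\int\omega(r)r^{d+k}\dd r\cdot\frac1\lambda\int u^kb(u)\dd u=\one_{k=0},\qquad0\le k\le\ell.
\]
Since $W$ is supported in $I$, Taylor's theorem gives
\[
\Ex\widehat f=\int Wf=\sum_{j=1}^d\int\kappa\,\varphi_j=f(0)+O(\delta^\beta).
\]
The variance bound follows from \eqref{eq:lambda} and the boundedness of $\chi_0$ and $\chi$. $\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:main}:}
It is enough to prove the upper bounds on $\cA$ and the lower bounds on $\cA_1$. Below, $\varepsilon>0$ is a sufficiently small constant.

\emph{Upper bounds.} Proposition~\ref{prop:two} gives the rate $r_N(4)$ for $K\ge2$. The other bounds follow from a version of marginal integration \cite{LN}. For a set $J$ of coordinates, let $B_J$ be the box with half-width $\delta$ in these coordinates and half-width one in the others. Let $\rho_J$ be its norm, and put $W_J=\chi(\rho_J)/|B_J|$. Define
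\[
\kappa_0(u)=\frac12\int\omega(r)r^{d-1}\one_{|u|\le r}\dd r.
\]
The $j$th marginal of $W_J$ is $\delta^{-1}\kappa_0(u/\delta)$ if $j\in J$, and $\kappa_0(u)$ otherwise. By \eqref{eq:moments}, $\kappa_0$ has integral one and vanishing moments of orders $1,\ldots,\ell$.

Partition the coordinates into $n\le d$ sets $J_1,\ldots,J_n$, each of size at most $\lceil d/n\rceil$. The function
\[
W_{J_1}+\cdots+W_{J_n}-(n-1)W_\emptyset
\]
is supported in $I$, and all its marginals equal $\delta^{-1}\kappa_0(u/\delta)$. Estimate the expectation of each term on a separate subset of size $\lfloor N/(n+1)\rfloor$. The bias is $O(\delta^\beta)$. Since $f\le d$ on $I$, we have $\Ex W_J(X)^2\le C/|B_J|$, and so the variance is at most $C/(N\delta^{\lceil d/n\rceil})$. Balancing the two gives the rate $r_N(\lceil d/n\rceil)$. This design uses $n+1$ norms, or only one if $n=1$. Taking $n=1$ and $n=\min\{K-1,d\}$ proves the upper bounds in (i) and (ii).

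\emph{Lower bound in (i).} Scale the norm and relabel the coordinates so that $B\subset I$ and $\max_B|y_1|=1$. Let $U=|\Theta_1|$, so that $|Z_1|\le U\le1$. By \eqref{eq:sections}, the density of $|Z_1|$ is at most $d$. Hence $\Ex U^\beta\ge(2d)^{-\beta}/2$, whatever the norm. Take $\varphi$ from Proposition~\ref{prop:cancel}, and set
\[
c_1=2^{-d-2},\qquad h(y)=\varepsilon\delta^\beta\varphi(y_1/\delta),\qquad
F_0=c_1\one_I,\qquad F_1=(c_1+h)\one_I.
\]
For small $\varepsilon$, we have $\|h\|_\beta\le c_1/2$ as a function of $y_1\in[-1,1]$.

Next we add mass outside $I$, so that the perturbation on $I\setminus B$ has no effect on the distances. For $r>1$ we have $\Prob(r\Theta\notin I)>0$, because $B$ touches $\partial I$. For $i=0,1$, define
\[
F_i^{\rm out}(y)=\frac{\Ex F_i(r\Theta)}{\Prob(r\Theta\notin I)}\quad\text{for }y\notin I,\text{ where }r=\rho(y)>1,
\]
and let $F_i^{\rm out}=0$ on $I$. Then $SF_i^{\rm out}(r)=SF_i(r)\one_{r>1}$. Let $\nu$ be a probability density supported where $\rho>\max_I\rho$, and let
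\[
g_0=F_0+F_1^{\rm out}+a_0\nu,\qquad g_1=F_1+F_0^{\rm out}+a_1\nu,
\]
with $a_0$ and $a_1$ chosen so that both functions integrate to one. Since $\int F_0=1/4$ and $\int F_1\le3/8$, we have $a_0,a_1\ge3/8$. Also, $a_0-a_1=\int_Bh$. Both densities belong to $\cA_1$, and $g_1(0)-g_0(0)=\varepsilon\delta^\beta$.

The two laws of $\rho(X)$ agree on $(1,\max_I\rho]$. On $(0,1]$, their densities are $c_1\,d\,|B|r^{d-1}$ and $(c_1+\bar h(r))\,d\,|B|r^{d-1}$, where
\[
\bar h(r)=\varepsilon\delta^\beta\,\Ex\varphi(rU/\delta).
\]
The divergence between the two laws is therefore at most
\[
C\int_0^1\bar h(r)^2r^{d-1}\dd r+C(a_0-a_1)^2.
\]
Since $a_0-a_1=d\,|B|\int_0^1\bar h(r)r^{d-1}\dd r$, the Cauchy--Schwarz inequality bounds the second term by a constant times the first. By Proposition~\ref{prop:cancel}, the total is at most
\[
C\varepsilon^2\delta^{2\beta}\int_0^1\min\{1,(\delta/r)^{2d}\}\,r^{d-1}\dd r\le C\varepsilon^2\delta^{2\beta+d}.
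\]
Apply Lemma~\ref{lemma:test} to $g_0$ and $g_1$ with $\delta=N^{-1/(2\beta+d)}$.

\emph{Lower bound in (iii).} Fix $\psi$ as in Proposition~\ref{prop:convex} with $\psi(0)=1$. Each of the $K$ norms has at most $q-1$ exceptional coordinates, and $K(q-1)<d$. Some coordinate $j$ is therefore exceptional for none of them. With $f_0$ as in \eqref{eq:base}, let
\[
f_1(y)=f_0(y)\big(1+\varepsilon\delta^\beta\psi(y_j/\delta)\big).
\]
The integral of $\psi(y_j/\delta)$ over $tI$ vanishes for every $t\ge1$, so $f_1$ is a density. For small $\varepsilon$, both $f_0$ and $f_1$ belong to $\cA_1$, and $f_1(0)-f_0(0)=\varepsilon\delta^\beta f_0(0)$. Take
\[
\delta=N^{-1/(2\beta+\min\{4,q\})}\ \text{ if }q\ne4,\qquad
\delta=(N\log N)^{-1/(2\beta+4)}\ \text{ if }q=4.
\]
By \eqref{eq:kl} and Proposition~\ref{prop:convex}, $\KL(P_0^\rho,P_1^\rho)\le C\varepsilon^2/N$ for each of the $K$ norms. Lemma~\ref{lemma:test} completes the proof. $\square$

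\medskip\noindent
\textbf{Proof of Theorem \ref{thm:ridge}:}
Let $\delta=N^{-1/(2\beta+d)}$. For the upper bound, average $W(y)=\chi(\|y\|_\infty/\delta)/(2\delta)^d$ over the sample. By homogeneity and \eqref{eq:moments}, $\int(v\cdot y)^kW(y)\dd y=\one_{k=0}$ for $0\le k\le\ell$ and every $v$. On $\cU$, the bias is thus $O(\delta^\beta)$ and the variance is $O(1/(N\delta^d))$.

For the lower bound, take $\psi$ from Proposition~\ref{prop:average}. Let $\mu_v=\int f_0(y)\psi(v\cdot y/\delta)\dd y$, and define
\[
f_v(y)=f_0(y)\Big(1+\varepsilon\delta^\beta\big(\psi(v\cdot y/\delta)-\mu_v\big)\Big).
\]
For a small constant $\varepsilon$, the functions $f_0$ and $f_v$ are densities in $\cU$. By Proposition~\ref{prop:average}(i), $f_v(0)-f_0(0)\ge c\varepsilon\delta^\beta$ for all $v$ once $N$ is large. Subtracting the mean $\mu_v$ does not increase $\cI_\rho$. Hence \eqref{eq:kl} and Proposition~\ref{prop:average}(ii) give
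\[
\Ex_v\KL(P_0^\rho,P_v^\rho)\le C\varepsilon^2\delta^{2\beta+d}\le1/N
\]
for every norm $\rho$. Lemma~\ref{lemma:test} therefore applies to every design. $\square$

\end{document}
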